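\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Exact Deterministic\\ Metric Distortion of Top-2 Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Zhu found a formula for the metric distortion of each candidate when voters rank at most two candidates, and used it to determine the optimal distortion of deterministic top-2 mechanisms for every number $n$ of candidates. Their proof passes through three families of metrics and, for $n=4,5$, through $29$ linear programming certificates checked by computer. We give a short, self-contained proof of both results. The formula follows from the triangle inequality once we single out the nearest neighbor of the optimal candidate. A counting argument replaces all the certificates. The nearest-neighbor idea also shows that the optimal deterministic distortion for top-$k$ ballots is $2n/k-1$ whenever $n>k^2+k$, which answers a question of Sun and Zhu.
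\end{abstract}

\noindent\textbf{Keywords:} Social choice, Metric distortion, Truncated ballots, Elementary proofs

\section{Introduction}

An election turns the preferences of many voters into one decision. Ballots record the order of those preferences but not their strength, so even a well-designed mechanism may choose a winner who serves the voters poorly. \emph{Distortion}~\cite{PR06} measures this loss. It is the largest ratio between the cost of the winner and the cost of the best candidate, over all costs that could have produced the ballots.

In \emph{metric distortion}~\cite{ABEPS18}, the costs are distances in an unknown metric space. Some loss remains unavoidable. Suppose two voters disagree about two candidates, and the mechanism elects one of them. The winner's supporter may sit halfway between the candidates while the other voter sits on top of the loser. The winner then costs three times as much as the loser. With full rankings, a deterministic mechanism can guarantee that nothing worse happens~\cite{GHS20}.

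Shorter ballots are easier to fill in, but they raise the distortion. For ballots that list only a first and a second choice, Sun and Zhu~\cite{SZ26} determined the exact price. The aim of this paper is to prove their results as simply as possible.

\subsection{Our results}

We give new proofs of the following two theorems. Section~\ref{sec:prelim} contains the formal definitions.

\begin{theorem}[Sun and Zhu~\cite{SZ26}]\label{thm:formula}
Consider a top-$k$ profile on $n\ge2$ candidates, with $k\le 2$. Write $\nu_c$ for the share of voters whose first choice is $c$, $t_w$ for the share who rank $w$, and $p_{wc}$ for the share whose ballot prefers $w$ to $c$. Every candidate $w$ has distortion
\[
\D(w)=1+2\max\Biggl(\underbrace{\frac{1-t_w}{t_w}}_{\text{approval}},\ \max_{c\ne w}\underbrace{\frac{1-p_{wc}}{1-\nu_c}}_{\text{domination}}\Biggr).
\]
A candidate of least distortion can be found from the ballot tallies in $O(n^2)$ time.
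\end{theorem}

\begin{theorem}[Sun and Zhu~\cite{SZ26}]\label{thm:worst}
The optimal worst-case distortion $W_2(n)$ of deterministic top-$2$ mechanisms on $n$ candidates is as follows.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
$n$ & $2,\,3$ & $4$ & $5$ & $\ge 6$\\
\midrule
$W_2(n)$ & $3$ & $1+2\sqrt2$ & $\sqrt{17}$ & $n-1$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The original proof of Theorem~\ref{thm:formula} reduces arbitrary metrics to biased metrics, these to subset metrics, and these to polar metrics. We make no reduction. To compare $w$ with $c$, we look at just two numbers: the distance from $c$ to $w$, and the distance from $c$ to its nearest other candidate. Each voter falls into one of four rows of a table, and averaging the table gives the upper bound (Lemma~\ref{lem:upper}).

The original proof of Theorem~\ref{thm:worst} uses linear programming duality for $n=4,5$, and lists a certificate for each of $29$ patterns. We instead analyze one explicit mechanism for all $n\ge4$. If it failed, every frequently ranked candidate could be paired with a different rarely ranked one, and a count rules this out (Lemma~\ref{lem:count}). Our proofs use no outside results and no computer.

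In Section~\ref{sec:discussion} we also show that the optimal deterministic top-$k$ distortion is $2n/k-1$ for all $k\ge1$ and $n>k^2+k$. The two theorems do not depend on this.

\subsection{Related work}

\paragraph{Distortion.}
The notion is due to Procaccia and Rosenschein~\cite{PR06}, and its metric version to Anshelevich et al.~\cite{ABEPS18}. On any fixed profile, the metric distortion of a candidate can be computed by linear programming~\cite{GKM17}.

\paragraph{Metric distortion with full rankings.}
The lower bound of $3$ from~\cite{ABEPS18} was matched by Gkatzelis, Halpern and Shah~\cite{GHS20}. Kizilkaya and Kempe~\cite{KK22} then found a simpler rule and proof.

\paragraph{Metric distortion with partial rankings.}
For deterministic top-$k$ mechanisms, Kempe~\cite{Kem20} proved the lower bound $2n/k-1$, and Anagnostides, Fotakis and Patsilinakos~\cite{AFP22} proved the upper bound $6n/k+1$. The closest work to ours is~\cite{SZ26}, and our lower bounds are essentially theirs. Our two example metrics give the compared candidates the same costs, up to scale, as their polar metrics, and the first goes back to Kempe's construction. We use their cyclic profile and less symmetric versions of their extremal profiles for $n=4,5$. Our mechanism modifies their majority-or-approval mechanism, and the last step of Lemma~\ref{lem:count} corresponds to their certificate for the pattern $11335$. What is new in our proof is the direct route to the upper bounds.

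\paragraph{Randomized mechanisms.}
Charikar and Ramakrishnan~\cite{CR22} introduced biased metrics to study randomized mechanisms, and Charikar et al.~\cite{CRWW24} used them to achieve distortion below $3$. We take from these papers the idea of bounding $d(v,w)-d(v,c)$ and $2d(v,c)$ separately for each voter $v$, in terms of distances from the optimal candidate $c$. Lemma~\ref{lem:upper} can be viewed as a two-level case of the level-set decompositions in~\cite{CRWW24,SZ26}.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ candidates and finitely many voters. In a \emph{top-$k$ profile}, where $1\le k\le n$, each voter lists $k$ distinct candidates in order. We write $a\succ_v b$ if voter $v$ ranks $a$, and either ranks $b$ lower or leaves $b$ unranked. A pseudometric $d$ on the voters and candidates is \emph{consistent} with the profile if $d(v,a)\le d(v,b)$ whenever $a\succ_v b$. The \emph{social cost} $C(a)$ is the average of $d(v,a)$ over the voters.

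\begin{definition}[Distortion]
On a given profile, $\D(w)$ is the supremum of $C(w)/\min_c C(c)$ over all consistent $d$, where $0/0=1$ and $z/0=\infty$ for $z>0$. We write $W_k(n)$ for the supremum of $\min_w\D(w)$ over all top-$k$ profiles on $n$ candidates. This is the best guarantee available to a deterministic mechanism, that is, to a map from profiles to winners.
\end{definition}

Let $\nu_c$, $t_w$ and $p_{wc}$ be as in Theorem~\ref{thm:formula}. Let $\sigma_{cw}$ be the share of voters with ballot $(c,w)$, which is $0$ if $k=1$. When $k\le2$ and $c\ne w$, a voter who ranks $w$ either has $w\succ_v c$ or has ballot $(c,w)$. Therefore
\begin{equation}\label{eq:shares}
\nu_w\le p_{wc}=t_w-\sigma_{cw},\qquad \sigma_{cw}\le\nu_c .
\end{equation}
The formula in Theorem~\ref{thm:formula} never involves $0/0$, because $\nu_c=1$ forces $p_{wc}=0$.

\section{Bounding metrics}\label{sec:formula}

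We first bound every consistent metric, and then give two metrics that meet the bound.

\begin{lemma}\label{lem:upper}
Let $k\le2$, let $d$ be consistent, and let $c\ne w$. Put $r=\min_{a\ne c}d(c,a)$, the minimum being over candidates, and put $s=d(c,w)-r\ge0$. Then
\[
C(w)-C(c)\le (1-p_{wc})\,r+(1-t_w)\,s
\qquad\text{and}\qquad
2C(c)\ge(1-\nu_c)\,r+t_w\,s .
\]
\end{lemma}

\begin{proof}
We claim that each voter $v$ obeys the bounds in the appropriate row below.
\begin{center}
\begin{tabular}{@{}clcc@{}}
\toprule
& Ballot of $v$ & $d(v,w)-d(v,c)\le{}$ & $2d(v,c)\ge{}$\\
\midrule
1 & $w$ ranked, $c$ not first & $0$ & $r+s$\\
2 & $w$ ranked, $c$ first & $r$ & $s$\\
3 & $w$ unranked, $c$ not first & $r+s$ & $r$\\
4 & $w$ unranked, $c$ first & $r+s$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In row 1 we have $w\succ_v c$, so $d(v,w)\le d(v,c)$. In row 2 the ballot is $(c,w)$. A candidate $u\ne c$ with $d(c,u)=r$ is then either $w$ or unranked, so $d(v,w)\le d(v,u)\le d(v,c)+r$. In both rows, the last entry now follows from $r+s=d(c,w)\le d(v,c)+d(v,w)$.

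In rows 3 and 4, the entry $r+s$ is the triangle inequality. In row 3, the first choice $a\ne c$ of $v$ also gives $r\le d(v,c)+d(v,a)\le 2d(v,c)$. This proves the claim.

Now average over the voters. Rows 1, 1--2 and 1,\,3 have total shares $p_{wc}$, $t_w$ and $1-\nu_c$ respectively, which gives both inequalities.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $k$, we have $\D(w)\ge1+2\frac{1-t_w}{t_w}$. If $k\le2$ and $c\ne w$, we also have $\D(w)\ge1+2\frac{1-p_{wc}}{1-\nu_c}$.
\end{lemma}

\begin{proof}
On the real line, put $w$ at $2$ and the other candidates at $0$. Put the voters who rank $w$ at $1$, and the rest at $0$. This is consistent, since every ranked candidate is a nearest candidate of the voter who ranks it. Any $c\ne w$ has $C(c)=t_w$ and $C(w)-C(c)=2(1-t_w)$.

For the second bound, use the plane with the $\ell_\infty$ distance. Put $c$ at $(0,0)$, $w$ at $(2,0)$, and any other candidates at $(0,2)$. Place the voters as follows.
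\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Voter & Position & Distance to $c$ & to $w$ & to the others\\
\midrule
$c$ first & $(0,0)$ & $0$ & $2$ & $2$\\
$w\succ_v c$ & $(1,1)$ & $1$ & $1$ & $1$\\
neither & $(-1,1)$ & $1$ & $3$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Since $k\le2$, the voters in the last row do not rank $w$, so the metric is consistent. It has $C(c)=1-\nu_c$ and $C(w)-C(c)=2(1-p_{wc})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $\mu$ be the maximum in the formula. Lemma~\ref{lem:lower} gives $\D(w)\ge1+2\mu$. If $\mu$ is finite, then $1-p_{wc}\le\mu(1-\nu_c)$ and $1-t_w\le\mu t_w$. So Lemma~\ref{lem:upper} gives $C(w)-C(c)\le2\mu C(c)$ for every consistent $d$ and every $c\ne w$, and $\D(w)\le1+2\mu$. For the running time, all $\nu_c$ and $t_w$ take $O(n^2)$ operations to compute from the tallies, and each $p_{wc}$ takes one more by~\eqref{eq:shares}.
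\end{proof}

\begin{corollary}\label{cor:cyclic}
We have $W_k(n)\ge 2n/k-1$ for all $k\le n$, and $W_2(n)\ge3$.
\end{corollary}

\begin{proof}
Take one voter with ballot $(i,i+1,\dots,i+k-1)$ for each $i$ modulo $n$. Every candidate has $t_w=k/n$. If $k=2$, then also $p_{w,w-1}=1/n=\nu_{w-1}$. Apply Lemma~\ref{lem:lower}.
\end{proof}

\section{A tight bound for \texorpdfstring{$n>5$}{n > 5}}\label{sec:large}

In this section and the next, $k=2$, so $\sum_w t_w=2$. To aim for distortion $1+2\lambda$, fix $\lambda\ge\max(1,\frac n2-1)$ and define $\tau$ and $\eps$ by
\begin{equation}\label{eq:params}
\frac{1-\tau}{\tau}=\frac{1-\eps}{1-\tau}=\lambda,
\qquad\text{that is,}\qquad
\tau=\frac1{1+\lambda},\quad \eps=2-\lambda-\tau .
\end{equation}
Call $w$ \emph{popular} if $t_w\ge\tau$, and \emph{safe} if $p_{wc}\ge\eps$ for all $c\ne w$. Since $\tau\le2/n$, a popular candidate always exists.

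\begin{definition}[Plurality-or-maximin]
If $\max_c\nu_c\ge\tau$, elect a candidate with the most first places. Otherwise, among the popular candidates, elect one that maximizes $\min_{c\ne w}p_{wc}$.
\end{definition}

\begin{lemma}\label{lem:mechanism}
If $\max_c\nu_c\ge\tau$, or if some popular candidate is safe, then the winner $w$ of plurality-or-maximin has $\D(w)\le1+2\lambda$.
\end{lemma}

\begin{proof}
We apply Theorem~\ref{thm:formula}. The winner is popular in both branches of the mechanism, so its approval term is at most $\lambda$. In the first branch, $p_{wc}\ge\nu_w\ge\nu_c$, so each domination term is at most $1\le\lambda$. In the second, $w$ is safe and every $\nu_c<\tau$, so each domination term is at most $\frac{1-\eps}{1-\tau}=\lambda$.
\end{proof}

\begin{corollary}\label{cor:large}
If $n>5$, then $W_2(n)=n-1$.
\end{corollary}

\begin{proof}
Take $\lambda=\frac n2-1\ge2$. Then $\eps<0$, so every candidate is safe, and Lemma~\ref{lem:mechanism} gives the upper bound. Corollary~\ref{cor:cyclic} gives the lower bound.
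\end{proof}

\section{Tight bounds for \texorpdfstring{$n\le5$}{n <= 5}}\label{sec:small}

For $n=4$ and $n=5$ we use the parameters below, which satisfy~\eqref{eq:params}. In both rows $0<2\eps<\tau$, and for $n=5$ we also have $\tau+\eps<\frac12$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}ccccc@{}}
\toprule
$n$ & $\lambda$ & $\tau$ & $\eps$ & Identity\\
\midrule
$4$ & $\sqrt2$ & $\sqrt2-1\approx0.414$ & $3-2\sqrt2\approx0.172$ & $4\tau+2\eps=2$\\
$5$ & $\frac{\sqrt{17}-1}{2}$ & $\frac{\sqrt{17}-1}{8}\approx0.390$ & $\frac{21-5\sqrt{17}}{8}\approx0.048$ & $5\tau+\eps=2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:count}
Let $n\in\{4,5\}$. If every $\nu_c<\tau$, then some popular candidate is safe.
\end{lemma}

\begin{proof}
Suppose not, and choose for each popular $w$ a \emph{rival} $c\ne w$ with $p_{wc}<\eps$. By~\eqref{eq:shares},
\[
\nu_w<\eps,\qquad t_w<\tau+\eps,\qquad \sigma_{cw}>\tau-\eps>\tau/2 .
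\]
A rival $c$ has $\nu_c\ge\sigma_{cw}>\eps$, so by the first inequality it is not popular. It has $\nu_c<\tau$, so by the third inequality it is the rival of only one candidate. Hence the popular candidates and their rivals form $m$ disjoint pairs, and $m\le2$. Adding up the values $t_a$ gives
\[
2=\sum_a t_a<n\tau+m\eps .
\]
For $n=4$, this contradicts $4\tau+2\eps=2$. For $n=5$, it forces $m=2$, since $5\tau+\eps=2$. A voter who ranks a member of a pair $\{w,c\}$ either ranks $c$ or has $w\succ_v c$, so such voters have share at most $t_c+p_{wc}<\tau+\eps<\frac12$. Some ballot therefore avoids both pairs. But a ballot names two candidates, and only one lies outside the pairs.
\end{proof}

\begin{corollary}\label{cor:45}
We have $W_2(4)=1+2\sqrt2$ and $W_2(5)=\sqrt{17}$.
\end{corollary}

\begin{proof}
Both values equal $1+2\lambda$, so Lemmas~\ref{lem:mechanism} and~\ref{lem:count} give the upper bounds. For the lower bounds, use the following ballot shares, which sum to $1$ by the identities in the table:
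\begin{align*}
n=4:&\quad \sigma_{13}=\sigma_{24}=\tau,\quad \sigma_{34}=\eps;\\
n=5:&\quad \sigma_{15}=\tau,\quad \sigma_{25}=\eps,\quad
\sigma_{23}=\sigma_{24}=\tfrac{\tau-\eps}{2},\quad \sigma_{34}=\tfrac{\tau+\eps}{2}.
\end{align*}
For $n=4$ we have $t_1=t_2=\nu_1=\nu_2=\tau$ and $p_{31}=p_{42}=\eps$. For $n=5$ we have $t_1=\dots=t_4=\nu_1=\tau$ and $p_{51}=\eps$. By~\eqref{eq:params}, every candidate has an approval or domination term equal to $\lambda$. These terms are continuous at the given shares. Approximating the shares by rationals therefore gives finite profiles on which every candidate has distortion at least $1+2\lambda-o(1)$.
\end{proof}

\begin{lemma}\label{lem:23}
We have $W_2(2)=W_2(3)=3$.
\end{lemma}

\begin{proof}
The lower bound is in Corollary~\ref{cor:cyclic}. By Theorem~\ref{thm:formula}, it suffices to find $w$ with $t_w\ge\frac12$ and $p_{wc}\ge\nu_c$ for all $c\ne w$. Label the candidates so that $\nu_1\ge\dots\ge\nu_n$. If $t_1\ge\frac12$, take $w=1$. Otherwise $n=3$, and more than half of the voters rank exactly the candidates $2$ and $3$. Then $t_2\ge p_{21}>\frac12>\nu_1$ and $p_{23}\ge\nu_2\ge\nu_3$, so take $w=2$.
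\end{proof}

Corollaries~\ref{cor:large} and~\ref{cor:45} and Lemma~\ref{lem:23} together prove Theorem~\ref{thm:worst}.

\section{Discussion}\label{sec:discussion}

Sun and Zhu~\cite{SZ26} asked whether, for each $k$, the bound $2n/k-1$ is exact for all sufficiently large $n$. The idea of Lemma~\ref{lem:upper}, applied to the $k$ candidates nearest to $c$, shows that it is.

\begin{proposition}\label{prop:topk}
If $k\ge1$ and $n>k^2+k$, then $W_k(n)=2n/k-1$.
\end{proposition}

\begin{proof}
The lower bound is Corollary~\ref{cor:cyclic}. Put $\tau=k/n$ and $\lambda=(1-\tau)/\tau$. Elect a candidate $w$ with $\nu_w\ge\tau$ if there is one. Otherwise elect any $w$ with $t_w\ge\tau$, which exists because $\sum_a t_a=k$. Fix a consistent $d$ and $c\ne w$. We must show that $C(w)-C(c)\le2\lambda C(c)$.

If $\nu_w\ge\tau$, the standard estimate from~\cite{ABEPS18} suffices. The voters who rank $w$ first have $d(v,w)\le d(v,c)$, and hence $2d(v,c)\ge d(c,w)$. So $C(w)-C(c)\le(1-\tau)\,d(c,w)$ and $2C(c)\ge\tau\,d(c,w)$.

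Now suppose that every $\nu_a<\tau$. Let $N$ consist of $k$ candidates nearest to $c$, including $c$ itself. Put $r=\min\bigl(d(c,w),\max_{u\in N}d(c,u)\bigr)$ and $s=d(c,w)-r$. We use two facts.
\begin{itemize}
\item Every voter who ranks $w$ has $d(v,w)\le d(v,c)+r$, and hence $2d(v,c)\ge s$. If $s=0$, this is the triangle inequality. If $s>0$, then $w\notin N$, so the voter leaves some $u\in N$ unranked, and $d(v,w)\le d(v,u)\le d(v,c)+r$.
\item At most $k-1$ candidates are at distance less than $r$ from $c$, and together they are the first choice of a share at most $(k-1)\tau$. Every other voter has $2d(v,c)\ge r$.
\end{itemize}
Apply the first fact to a share of exactly $\tau$ of the voters, splitting one voter if necessary. Apply the second fact and the triangle inequality to the rest. This gives
\[
C(w)-C(c)\le r+(1-\tau)s,\qquad 2C(c)\ge(1-k\tau)\,r+\tau s .
\]
Since $\lambda\tau=1-\tau$, it remains to check that $\lambda(1-k\tau)\ge1$. Indeed, $n>k^2+k$ gives
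\[
\lambda(1-k\tau)=\frac{(n-k)(n-k^2)}{kn}\ge\frac{(n-k)(k+1)}{kn}>1 .\qedhere
\]
\end{proof}

This threshold need not be the best one. For $k=2$ it covers $n\ge7$, whereas Theorem~\ref{thm:worst} shows that $n\ge6$ suffices. We leave open the best threshold for $k\ge3$, and the values of $W_k(n)$ below it.

\section*{AI Disclosure}

The arguments and text of this paper were produced by Claude, an AI system. They have not been checked by a human referee or a proof assistant.

\end{document}
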